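\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ddt}{\frac{\td}{\td t}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\dts}{\dot{\tilde{s}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pb}[2]{\left\langle #1 \,\middle|\, #2 \right\rangle}

\begin{document}

\title{Synchronisation of Bounded Motions in Passivity-Based Trajectory Tracking: A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mahony's tracking control couples a mechanical system to a scalar reference system through virtual springs and a damper.
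His synchronisation theorem asserts that solutions approach trajectories with constant energy and constant path error, and that the path error has a limit.
This paper gives a short, self-contained proof of the first assertion for every solution whose configuration stays bounded, a hypothesis that the original argument uses tacitly and that cannot be omitted.
The proof rests on two scalar equations for the speeds of the two systems.
The second assertion is false, even for a single rotor with smooth data.
It does hold when the reference system does not stall and the spring force along the path converges.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A fully actuated conservative mechanical system with inertia $M(q)>0$, Coriolis matrix $C(q,\dot q)$ and potential $U(q)$ responds to an input $\tau$ according to
\begin{align}
M(q)\ddot q=-C(q,\dot q)\dot q-\frac{\partial U}{\partial q}(q)+\tau .
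\label{eq:q_dyn}
\end{align}
To make it follow a reference $q_\rr$, Mahony \cite{Mahony} attaches it to a virtual system that slides along the path $s\mapsto q_\rr(s)$.
A second parameter $\sigma$ records the progress of the true system, and a spring and damper act on the \emph{path error} $\ts=s-\sigma$.
His main result \cite[Theorem~5.1]{Mahony} makes two assertions about the closed loop and its total energy $E$.
\begin{enumerate}
\item[(A)] $\dot E\to0$, and solutions converge to trajectories on which $E$ and $\ts$ are constant.
\item[(B)] The function $\ts(t)$ has a limit as $t\to\infty$.
\end{enumerate}

The published proof expands $\dot E$ term by term and then takes three delicate steps.
\begin{enumerate}
\item It invokes LaSalle's principle, although the feedback is discontinuous at $\dot q=0$ and the states $s,\sigma$ are unbounded on the desired motion.
\item It treats the zeros of $\dot q$ as isolated, in order to apply a piecewise version of Barbalat's lemma.
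\item It deduces (B) from $\dts\to0$ and the continuity of $\ts$.
\end{enumerate}

In this paper I prove (A) without any of these steps.
The idea is to use the \emph{speeds} of the two systems as variables and to collect all stored energy in one potential.
The energy balance is then the sum of two scalar equations.
The same equations show that both speeds are Lipschitz in time, whatever the zero set of $\dot q$ may be, and one elementary integral completes the proof.
I assume that $q(t)$ stays in a compact set.
This makes explicit the boundedness used in \cite{Mahony}, and it is automatic if the configuration space is compact or the potentials are confining.
If it is dropped, (A) and (B) both fail (Remark~\ref{rem:unbounded}).

The second contribution concerns (B).
I do not prove it in the generality in which it is printed, because it is false: Proposition~\ref{prop:counter} gives smooth counterexamples with bounded motion, on a circle and in the plane.
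For solutions on which $\dot s$ stays positive and away from zero, Corollary~\ref{cor:limit} says exactly when (B) holds.

\section{Literature Review}
\label{sec:literature}

The control law, the energy function and the identity $\dot E=-R\dts^2$ are due to Mahony \cite{Mahony}, whose argument ends by citing the generalised Barbalat lemma of Wu \textit{et al.}~\cite{Wu}.
I know of no other proof of his theorem and of no earlier correction.

That a square integrable Lipschitz function tends to zero is a form of Barb\u{a}lat's lemma \cite{Barbalat} stated by Tao \cite{Tao}.
Farkas and Wegner \cite{FW} give direct quantitative proofs, and the one-line estimate \eqref{eq:triangle} below is of that kind.
The contribution here is the reduction of the discontinuous closed loop to this classical situation.

It is well known that a bounded motion of a damped system need not converge.
Haraux and Jendoubi \cite[\S9.2.1]{HJ} describe the gradient examples of Curry and of Palis and de~Melo, and V\'eron's extension to second order systems.
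The counterexample below has a different mechanism, the slow variation of a parameter.
It borrows two standard devices, an adiabatic invariant and a Lyapunov function with a cross term.

\section{Problem formulation}
\label{sec:prob}

Let $M$ and $U$ be smooth on the configuration space $\calM$.
As in \cite{Mahony}, I work in generalised coordinates and write $\pb{\tau}{\dot q}=\tau^\top\dot q$.
The speed of the true system is
\[
v:=\sqrt{\dot q^\top M(q)\dot q},
\]
and the work--energy theorem for \eqref{eq:q_dyn} reads
\begin{align}
\ddt\frac{v^2}{2}=\pb{\tau-\frac{\partial U}{\partial q}}{\dot q}.
\label{eq:work}
\end{align}

The standing assumptions are those of \cite{Mahony}.
The spring potential $\phi:\calM\times\calM\to[0,\infty)$ is smooth and vanishes exactly on the diagonal.
The reference $q_\rr:\R\to\calM$ lies in a compact set and has bounded first and second derivatives.
For some $\beta>0$ it satisfies
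\[
M_\rr(s):=q_\rr'(s)^\top M(q_\rr(s))\,q_\rr'(s)>\beta .
\]
Let $\tau_\rr=\tau_\rr(s)$ be the input for which $q_\rr$ solves \eqref{eq:q_dyn}, and define the reference speed and reference potential by
\[
\rho(s):=\sqrt{M_\rr(s)},\qquad W_\rr(s):=-U(q_\rr(s))-\tfrac12M_\rr(s).
\]
The functions $\rho$, $1/\rho$, $M_\rr'$, $W_\rr$, $W_\rr'$ and $\tau_\rr$ are all bounded.
Without an argument, $\rho$ means $\rho(s)$.

\section{Reference System and Interconnection}
\label{sec:control}

This section recalls the closed loop of \cite{Mahony}.
The two path parameters obey
\begin{align}
M_\rr(s)\ddot s=-\tfrac12M_\rr'(s)(\dot s^2-1)+e_{\mathrm c},
\qquad \dot\sigma=v/\rho,\quad \sigma(0)=0 .
\label{eq:s_dyn}
\end{align}
For gains $\kappa,R>0$, with $\ts=s-\sigma$ and $\phi$ evaluated at $(q,q_\rr(s))$, the inputs are
\begin{align}
\tau&=-\mu\frac{M(q)\dot q}{v}+\tau_\rr^0-\frac{\partial\phi}{\partial q},
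&\mu&:=\frac{W_\rr'(\sigma)-\kappa\ts-R\dts}{\rho},
\label{eq:tau}\\
e_{\mathrm c}&=-\kappa\ts-R\dts-F,
&F&:=\pb{\frac{\partial\phi}{\partial q_\rr}}{q_\rr'(s)}.
\label{eq:e_c}
\end{align}
The constraint force
\begin{align}
\tau_\rr^0:=\frac{v^2\tau_\rr-\pb{\tau_\rr}{\dot q}M(q)\dot q}{M_\rr(s)}
\label{eq:tau0}
\end{align}
satisfies $\pb{\tau_\rr^0}{\dot q}=0$, and it vanishes when $\tau_\rr$ is a multiple of $M(q)\dot q$.

A \emph{solution} has $q,\dot q,s,\dot s,\sigma$ locally absolutely continuous on $[0,\infty)$ and satisfies \eqref{eq:q_dyn} and \eqref{eq:s_dyn}--\eqref{eq:e_c} almost everywhere.
At $\dot q=0$ the quotient $M(q)\dot q/v$ may be set to zero, as in \cite{Mahony}, or to any covector of norm at most one.
Solutions in the sense of Filippov are therefore included.

Define the signed speed of the reference system, the total potential and the total energy by
\begin{align}
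u&:=\rho\dot s,\notag\\
P(q,s,\sigma)&:=U(q)+\phi(q,q_\rr(s))+W_\rr(\sigma)-\tfrac12M_\rr(s)+\tfrac\kappa2(s-\sigma)^2,\notag\\
E&:=\tfrac12(u^2+v^2)+P.
\label{eq:E}
\end{align}
This is the energy that is differentiated in \cite{Mahony}.
(Equation (23) there lists a term $W_\rr(s)$ that is already part of the reference Hamiltonian (13). The calculation that follows it counts the term once, as I do.)

\section{Synchronisation}
\label{sec:synch}

Since $s$ and $\sigma$ grow without bound during tracking, convergence is expressed through the signal $X:=(q,\dot q,q_\rr(s),\dot s,\ts,E)$.
A \emph{limit trajectory} of a solution is a limit of shifts $X(t_k+\cdot)$ with $t_k\to\infty$, uniform on bounded intervals.

\begin{theorem}\label{th:synch}
Under the assumptions of \S\ref{sec:prob}, consider a solution for which $q(t)$ stays in a compact set.
Then $X$ is bounded, $E$ decreases to a finite limit, and
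\[
\dot E(t)=-R\,\dts(t)^2\to0\qquad\text{as }t\to\infty .
\]
Every sequence $t_k\to\infty$ has a subsequence that defines a limit trajectory, and on every limit trajectory $E$ and $\ts$ are constant.
\end{theorem}

\begin{proof}
The speed $v=|M(q)^{1/2}\dot q|$ is locally absolutely continuous, being the norm of such a function.
Write $P_q,P_s,P_\sigma$ for the partial derivatives of $P$.
By \eqref{eq:work}--\eqref{eq:e_c}, almost everywhere
\begin{align}
\rho\dot u&=M_\rr\ddot s+\tfrac12M_\rr'\dot s^2=-P_s-R\dts,
\label{eq:u}\\
v\dot v&=-\mu v-\pb{P_q}{\dot q}=-(P_\sigma-R\dts)\dot\sigma-\pb{P_q}{\dot q}.
\label{eq:v}
\end{align}
Adding $\dot s$ times \eqref{eq:u} to \eqref{eq:v} gives $u\dot u+v\dot v=-\dot P-R\dts^2$, that is,
\begin{align}
\dot E=-R\dts^2 .
\label{eq:Edot}
\end{align}
The right side is continuous, so this holds for all $t$.

In \eqref{eq:E} every term other than $\frac12(u^2+v^2+\kappa\ts^2)$ is bounded.
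Hence $E$ decreases to a finite limit, $u,v,\ts$ are bounded, and $z:=u-v=\rho\dts$ is bounded and square integrable.

It follows that $\mu$, $P_s$ and $P_q$ are bounded.
So \eqref{eq:u} bounds $\dot u$, and \eqref{eq:v} divided by $v$ bounds $\dot v$ where $v>0$.
Where $v=0$ the speed is at a minimum, so $\dot v=0$ if it exists.
Thus $z$ is Lipschitz, say with constant $L>0$, and
\begin{align}
\frac{|z(t)|^3}{3L}=\int_0^{|z(t)|/L}\big(|z(t)|-Lh\big)^2\,\td h\le\int_0^\infty z(t+h)^2\,\td h\to0 .
\label{eq:triangle}
\end{align}
Therefore $\dts\to0$ and $\dot E\to0$.

Finally, the inputs are bounded, so $X$ is bounded and Lipschitz, and the Arzel\`a--Ascoli theorem supplies the subsequences.
The components $E$ and $\ts$ are constant in each limit because their derivatives tend to zero.
\end{proof}

\begin{remark}
The hypothesis on $q(t)$ holds for every solution if $\calM$ is compact.
It also holds if $U(q)+\phi(q,q_\rr(s))\to\infty$ as $q\to\infty$, uniformly in $s$, because \eqref{eq:Edot} was derived without it and bounds $U+\phi$ from above.
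This covers a quadratic spring on $\R^n$ with any potential $U$ that is bounded below.
\end{remark}

\begin{remark}\label{rem:unbounded}
The hypothesis cannot be omitted.
On $\R^3$ take $M=I$, $\kappa=R=1$, $U=\frac12(q_1^2+q_2^2)-\frac56q_3^2$ and $q_\rr(s)=(\cos s,\sin s,0)$, with $\phi$ constant for $|q-q_\rr|\ge1$.
Then $M_\rr=1$, $W_\rr'=0$ and $\tau_\rr=0$.
For upward motion on the positive $q_3$ axis the closed loop is
\[
\ddot q_3=\tfrac53q_3+\ts+\dts,\qquad \ddot s=-\ts-\dts,\qquad\dot\sigma=\dot q_3 .
\]
It is solved by $q_3=3e^t$, $s=2e^t-3$, $\sigma=3e^t-3$, for which $\ts=-e^t$ and $\dot E=-e^{2t}$.
\end{remark}

\section{Convergence of the Path Error}
\label{sec:path_error}

Theorem~\ref{th:synch} allows different limit trajectories of one solution to have different constants $\ts$.
This section first identifies the constant as a mean spring force, and then shows that it can indeed vary.

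\begin{corollary}\label{cor:limit}
In Theorem~\ref{th:synch}, suppose also that $\dot s\ge c>0$ for large $t$.
For $T>0$ and large $t$ let
\[
\bar F_T(t):=\frac{1}{s(t+T)-s(t)}\int_t^{t+T}F(h)\dot s(h)\,\td h .
\]
Then $\ts(t)\to\ts_\infty$ if and only if $\limsup_{t\to\infty}|\bar F_T(t)+\kappa\ts_\infty|\to0$ as $T\to\infty$.
In particular, $\ts$ converges if $F$ does, and $\ts\to0$ if $\phi(q,q_\rr(s))\to0$.
\end{corollary}

\begin{proof}
The function $H_\rr:=\frac12(u^2-M_\rr(s))$ is bounded, and \eqref{eq:u} gives $\dot H_\rr=-(\kappa\ts+R\dts+F)\dot s$.
Integrate over $[t,t+T]$ and divide by $s(t+T)-s(t)\ge cT$.
Since $\dts\to0$,
\[
\limsup_{t\to\infty}|\kappa\ts(t)+\bar F_T(t)|\le\frac{2\sup|H_\rr|}{cT},
\]
and the equivalence follows.
If $F$ converges, each $\bar F_T$ has the same limit.
If $\phi\to0$, every limit point of $(q,q_\rr(s))$ minimises $\phi$, so $F\to0$.
\end{proof}

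The counterexample starts with the two springs loaded against each other.
The reference speed $\rho$ acts as a gear ratio between them.
Varying it ever more slowly moves the stored energy back and forth between the springs, while the damper removes only a small total amount.

\begin{proposition}\label{prop:counter}
There are smooth data satisfying the assumptions of \S\ref{sec:prob}, with $U=0$ and $\kappa=R=1$, and a smooth solution with $q(t)$ in a compact set and $v,\dot s\ge\frac14$, for which $\ts(t)$ has no limit.
The space $\calM$ can be taken to be a circle or $\R^2$.
\end{proposition}

\begin{proof}
\emph{The data.}
Let $\calM=\R/20\Z$, $M=1$ and $\phi=\phi_0(q_\rr-q)$.
Here $\phi_0$ is smooth, $20$-periodic, positive off $20\Z$, and equal to $y^2/2$ for $|y|\le2$.
Choose a smooth $20$-periodic $\chi:\R\to[0,1]$, not identically zero, supported in $[2,3]+20\Z$.
For small $\eps>0$ define the reference, lifted to $\R$, by $q_\rr(0)=0$ and
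\[
q_\rr'=g(q_\rr),\qquad
g(\theta):=\frac34+\frac14\cos\left(\eps\int_0^\theta\frac{\chi(h)}{\sqrt{1+h^2}}\,\td h\right).
\]
Then $\rho=g(q_\rr)$ lies in $[\frac12,1]$, has a bounded derivative, and equals $1$ on $[0,2]$.
The inner integral diverges, so $\rho$ takes both values $\frac12$ and $1$ at arbitrarily large $s$.
Moreover
\begin{align}
\int_\R\rho'(s)^2\,\td s=\int_\R g'(\theta)^2g(\theta)\,\td\theta\le\frac{\pi\eps^2}{16}.
\label{eq:slow}
\end{align}

\emph{The solution.}
Start from $q=2$, $s=1$, $\sigma=0$ and $\dot q=\dot s=1$.
Put
\[
y:=q_\rr(s)-q,\qquad f:=\ts/\rho+y,\qquad z:=u-v,\qquad a:=\rho^{-2}\in[1,4].
\]
Initially $\ts=1$, $y=-1$, $f=z=0$ and $E=1$.
Let $[0,t_*)$ be the maximal interval on which the solution exists and satisfies
\begin{align}
|\ts|,|y|<2,\qquad \tfrac14<u,v<2 .
\label{eq:box}
\end{align}
The closed loop is smooth in this region.
The estimates below hold on $[0,t_*)$ with absolute implied constants.
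Let $\eta:=|\rho'(s)|+|\rho'(\sigma)|$.
Since $\dot s,\dot\sigma>\frac14$, \eqref{eq:slow} gives $\int_0^{t_*}\eta^2\,\td t=O(\eps^2)$.

Here $\dot q=v$, $\dot y=z$, $\dts=z/\rho$ and $W_\rr=-\rho^2/2$.
Equations \eqref{eq:u} and \eqref{eq:v} become
\[
\dot u=\rho'(s)-f-az,\qquad
\dot v=\frac{\rho(\sigma)}{\rho(s)}\rho'(\sigma)+f+az ,
\]
and so
\[
\dot z=-2f-2az+O(\eta),\qquad \dot f=(1+a)z+O(\eta),\qquad\dot a=O(\eta).
\]
The function $V:=(1+a)z^2+fz+2f^2$ satisfies $V\ge f^2+z^2$, $V(0)=0$ and
\begin{align*}
\dot V&=-(3a^2+3a-1)z^2-f^2-(f+az)^2+O\big(\eta(|f|+|z|)\big)\\
&\le-\tfrac12(f^2+z^2)+O(\eta^2).
\end{align*}
Integrating, one obtains
\begin{align}
f=O(\eps),\qquad z=O(\eps),\qquad\int_0^{t_*}(f^2+z^2)\,\td t=O(\eps^2).
\label{eq:small}
\end{align}
Now $\ddt(\ts^2+y^2)=2fz$ and $\dot E=-az^2$, where
\[
2E=u^2+v^2-\rho(s)^2-\rho(\sigma)^2+\ts^2+y^2 .
\]
By \eqref{eq:small},
\begin{align}
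\ts^2+y^2=2+O(\eps^2),\qquad u^2+v^2=\rho(s)^2+\rho(\sigma)^2+O(\eps^2).
\label{eq:invariants}
\end{align}
Together with $u-v=O(\eps)$, this gives $|\ts|,|y|\le\frac32$ and $\frac13\le u,v\le\frac32$ for small $\eps$.
The solution thus stays away from the boundary of \eqref{eq:box}, so $t_*=\infty$ and $s\to\infty$.

Substituting $y=f-\ts/\rho$ into \eqref{eq:invariants} yields
\[
\ts^2=\frac{2}{1+a}+O(\eps).
\]
Hence $\ts^2=1+O(\eps)$ at arbitrarily large times, and also $\ts^2=\frac25+O(\eps)$ at arbitrarily large times.
For small $\eps$ there is no limit.

\emph{The planar version.}
Embed the circle in $\R^2$ as a smooth simple closed curve with arc length $\theta$, straight for $-1\le\theta\le6$.
Near the curve use $\theta$ and the signed distance $\xi$ as coordinates, and set
\[
\dot q^\top M(q)\dot q=\dot\theta^2+\dot\xi^2,\qquad
\phi=\phi_0(\theta_\rr-\theta)+\tfrac12(\xi_\rr-\xi)^2 .
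\]
Extend these to $\R^2$ and $\R^2\times\R^2$ by convex combination with $I$ and $|q-q_\rr|^2$, using smooth cut-off functions.
This preserves positive definiteness.

Place the reference and the solution above on $\xi=0$.
Then $\tau_\rr=\rho'(s)\,\td\theta$ at $q_\rr(s)$, and $M(q)\dot q=v\,\td\theta$ at $q$.
If $\rho'(s)\ne0$, then $\theta_\rr\in[2,3]$ and $\theta\in[0,5]$ modulo $20$.
Both points then lie on the straight part, where $\td\theta$ has constant Cartesian components.
So \eqref{eq:tau0}, evaluated in Cartesian coordinates, vanishes at all times, as it does on the circle.
The other forces have no $\td\xi$ component and agree with those on the circle.
The same motion therefore solves the planar closed loop.
\end{proof}

\section{Conclusion}

For motions with bounded configuration, two scalar speed equations show that Mahony's closed loop approaches trajectories of constant energy and constant path error.
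The path error itself need not converge.
Its convergence is invoked in \cite[\S6]{Mahony} to exclude the limiting motion $\dot s=-1$, and Theorem~\ref{th:synch} is enough for that step, since $\dts\to0$ and $\dot\sigma\ge0$ give $\liminf\dot s\ge0$.
The outer energy pump of \cite{Mahony} is not analysed here.
The reference in Proposition~\ref{prop:counter} is not periodic, and I leave open whether (B) holds for bounded motions with a periodic reference.

\end{document}
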